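\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{How Finite Markets Break Ties in Mean Field Games of Ticket Pricing with Overselling and Cancellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ticket-pricing Mean Field Game of Chen and Nakano, a firm that has
stopped selling is indifferent among all prices that attract no demand. Its
quote still enters the market price index, so the equilibrium depends on a
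tie-breaking convention. We determine the rule that a large finite market
produces. Each firm has $N$ rivals and prices as a function of time and its own
inventory. We assume a convex penalty, positive cancellation rates, a price cap
above one, and an initial inventory law with full support. For every positive
interaction strength and every horizon, all approximate Nash equilibria with
error $o(1/N)$ obey the same limiting rule on a fixed interval before departure:
a firm that strictly prefers not to sell quotes the price cap. The rule holds on
the whole horizon if capacity satisfies an explicit inequality and the lower
inventory boundary is sufficiently remote. Equilibria of this accuracy always
exist. The scale $1/N$ is sharp. If the largest marginal penalty lies between one
and the cap, the policy selected by Chen and Nakano has Nash error of exact order
$1/N$, and their equilibrium is not a limit of more accurate ones.
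\end{abstract}

\section{Introduction}

A Mean Field Game (MFG) is meant to describe a market with many, but finitely
many, firms. \citet{aydin} introduced such a model for dynamic ticket pricing.
\citet{chen} added overselling, cancellations, and a penalty at departure. They
proved that an equilibrium exists and left its relation to a finite market open.

Their extension creates a specific difficulty. A firm facing a large penalty
stops selling, and every sufficiently high quote is then optimal for it. These
quotes have different effects on its rivals, whose demand increases with the
mean quoted price. Chen and Nakano choose the midpoint between the demand
intercept and the marginal value of a seat. One could equally choose the choke
price, which is the lowest price with zero demand. The mean field problem gives
no reason to prefer either.

A finite market does give a reason. A higher quote sends customers to rivals.
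The rivals then hold fewer seats and charge more, which benefits the first firm
once cancellations let it sell again. This incentive has size $1/N$ and is absent
from the limiting payoff. However, it acts on a choice to which the firm is
otherwise indifferent, so its aggregate effect has order one.

We make three contributions. All concern the own-inventory feedback policies used
in \citet{chen}, under the assumptions of Section~\ref{sec:mf}, which include
full support of the initial law. First, Theorem~\ref{thm:main} shows that in
every limit of $o(1/N)$-equilibria, firms that strictly prefer not to sell quote
the cap on an interval before departure. Under a capacity condition and a remote
lower boundary, this holds at all times. No smallness of the interaction or the
horizon is imposed, and the equilibria need not be symmetric, continuous in time,
or monotone in inventory. Second, Theorem~\ref{thm:sharp} shows that the midpoint
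policy has Nash error $O(1/N)$. If the largest marginal penalty lies between one
and the cap, this order is exact, and neither the midpoint nor the choke-price
equilibrium is a limit of $o(1/N)$-equilibria. Third, for linear penalties we
show how the cap, introduced in \citet{chen} only for compactness, affects the
fares that customers pay.

\section{Related Literature}

The single-firm problem goes back to \citet{gvr}, and \citet{gh} study its
oligopoly version. The demand system used here comes from \citet{cs}.
\citet{dl} analyze a different mean field inventory model that permits
overselling.

For finite-state games, \citet{cw} construct approximate Nash equilibria from
mean field equilibria with interaction through controls, and \citet{bhk} obtain
an error of order $1/N$ under regularity assumptions. \citet{dgg} show that
limits of approximate equilibria in own-state strategies are mean field
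equilibria. Statements of this kind do not distinguish among tie-breaking rules.

It is known that finite games can select among several mean field equilibria
\citep{cdfp,df,bz}. In those models the optimal feedback for a given population
flow is unique, and the multiplicity comes from the fixed point. Here the
optimizer itself is undetermined. The closest idea is due to \citet{bc}, who
refine equilibria of static non-atomic games by letting each player perceive a
vanishing influence on the aggregate. In our dynamic game the sign of that
influence depends on how the other firms break their own future ties. Determining
this sign is the main task of the proof.

The motive of letting a capacity-constrained rival sell first appears in
\citet{dudey} and \citet{mt}. Our result shows that it can have a nonvanishing
effect when every firm is negligible. It is also known that truncated linear
demand gives an undue role to prices at which nothing is sold; \citet{szz}
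propose demand systems that remove this feature. We keep the demand of
\citet{chen} and identify its strategic consequences. Our tools include the basic
coupling of particle systems \citep{liggett} and the usual coupling with
independent particles \citep{sznitman}.

\section{Mean Field Game Framework and the Finite Market}

\subsection{Mean field model}\label{sec:mf}

Inventory takes values in $\mathcal X=\{-M,\dots,K\}$, where $K,M\ge1$. States
$k>-M$ are \emph{active}, and sums over $k$ run over active states unless
indicated otherwise. An active firm quoting $p\in[0,P]$ sells at rate $(b-p)^+$,
where $b$ is the demand intercept. A sale earns $p$ and lowers inventory by one.
A cancellation costs $R\ge0$, raises inventory by one, and occurs at rate
$\mu_k(t)=\gamma(t)(K-k)$. At time $T$ the firm pays $\Psi(X_T)$. Payoffs are
discounted at rate $r\ge0$.

If the population has law $m$ and state $k$ quotes $p_k$, the intercept of
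\citet{chen} is the solution of
\begin{equation}\label{eq:cons}
 b=1+\epsilon\sum_k m_k(p_k-b).
\end{equation}

\paragraph{Standing assumptions.}
We assume $\epsilon>0$ and $P>1$. The rate $\gamma$ is continuous, with
$0<\gamma_-\le\gamma\le\gamma_+$. The penalty $\Psi$ is convex, vanishes for
$k\ge0$, and has $\Psi(-1)>0$. The initial law satisfies $m_k^0>0$ for every
$k\in\mathcal X$.

\medskip
Linear and quadratic penalties are both covered. Every intercept lies between
\[
 b_-=\frac1{1+\epsilon}\qquad\text{and}\qquad
 b_+=\frac{1+\epsilon P}{1+\epsilon}<P.
\]
Put $\Delta_k=V_k-V_{k-1}$ and $H(x)=(x^+)^2/4$. For a given path $b$, the value
function solves
\begin{equation}\label{eq:hjb}
 -\dot V_k+rV_k=\one_{\{k>-M\}}H(b-\Delta_k)+\mu_k(\Delta_{k+1}-R),
 \qquad V_k(T)=-\Psi(k).
\end{equation}
The optimal sales rate is $\lambda_k^*=(b-\Delta_k)^+/2$, with
$\lambda^*_{-M}=0$. We call the chain with rates $\lambda^*$ and $\mu$ the
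\emph{optimal chain}. Its law solves
\begin{equation}\label{eq:kfe}
 \dot m_k=\lambda^*_{k+1}m_{k+1}+\mu_{k-1}m_{k-1}-(\lambda_k^*+\mu_k)m_k,
\end{equation}
where terms outside $\mathcal X$ are omitted.

An active state is \emph{open}, \emph{marginal}, or \emph{closed} according as
$\Delta_k<b$, $\Delta_k=b$, or $\Delta_k>b$. In an open state the optimal quote
is $(b+\Delta_k)/2$. In the other states every quote in $[b,P]$ is optimal. A
\emph{midpoint equilibrium}, which is the selected equilibrium of \citet{chen},
solves \eqref{eq:cons}--\eqref{eq:kfe} with $m(0)=m^0$ and
$p_k=\min\{P,(b+\Delta_k)/2\}$. A \emph{choke-price equilibrium} uses
$p_k=\min\{b,(b+\Delta_k)/2\}$ instead.

\begin{definition}[Cap solution]
Let
\[
 Q(b,\Delta)=\begin{cases}
 \{(b+\Delta)/2\},&\Delta<b,\\
 [b,P],&\Delta=b,\\
 \{P\},&\Delta>b.
 \end{cases}
\]
A cap solution on $[t_0,T]$ is a triple $(V,m,b)$, with $b$ continuous, that
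solves \eqref{eq:cons}--\eqref{eq:kfe} there for some quotes
$p_k(t)\in Q(b(t),\Delta_k(t))$. It is a \emph{cap equilibrium} if $t_0=0$ and
$m(0)=m^0$.
\end{definition}

The interval in the marginal case leaves no freedom in the intercept:
Lemma~\ref{lem:static} shows that $m$ and $\Delta$ determine $b$.

\subsection{Finite market}

There are firms $0,\dots,N$, with independent initial inventories of law $m^0$.
Let $A_j=\one_{\{X^j>-M\}}$ and let $p_j$ be the quote of firm $j$. Firm $i$
sells at rate $A_i(b_i-p_i)^+$, where
\begin{equation}\label{eq:bi}
 b_i=\frac{1+\frac\epsilon N\sum_{j\ne i}A_jp_j}
          {1+\frac\epsilon N\sum_{j\ne i}A_j}.
\end{equation}
This is \eqref{eq:cons} evaluated on its $N$ rivals. Cancellations and payoffs
are as above.

A \emph{policy} is a measurable map $\alpha:[0,T]\times\mathcal X\to[0,P]$. A
firm using it quotes $\alpha(t,X^i_{t-})$. Firms may randomize: firm $i$ draws a
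jointly measurable random policy $\alpha_i$ at the outset, independently of all
other randomness. Given a profile $(\alpha_0,\dots,\alpha_N)$, let $J_i(\alpha)$
be the expected payoff of firm $i$ when it uses the policy $\alpha$ and the
others follow the profile. The \emph{Nash error} of the profile is
\[
 \max_i\Big\{\sup_\alpha J_i(\alpha)-\E J_i(\alpha_i)\Big\}.
\]
The profile is a \emph{$\delta$-equilibrium} if its Nash error is at most
$\delta$.

\begin{proposition}\label{prop:exist}
For every $N$ and every $\delta>0$ there is a symmetric $\delta$-equilibrium.
\end{proposition}

\subsection{Equilibrium selection}

Two further conditions enter the result on the whole horizon. The first is
\begin{equation}\label{eq:open}
 \frac{\gamma_+R}{r+\gamma_+}
 +b_+\Big(\frac{b_+}{b_++2r+2\gamma_-}\Big)^K<b_-.
\end{equation}
It ensures that a firm with no bookings always wants to sell. The second limits
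the chance of reaching the truncation level $-M$, at which a firm leaves the
price index. Let $X_0$ have law $m^0$, let $\Pi$ be an independent Poisson
variable of mean $PT$, and set
\[
 \chi=\PP(X_0-\Pi-1\le-M),\qquad \zeta=\min\{m_1^0,m_K^0\}.
\]

\begin{theorem}[Selection of the cap]\label{thm:main}
Let the standing assumptions hold.
\begin{enumerate}
\item[(a)] There is $t_0<T$, depending only on the model data, with the following
property. Take any sequence of $\delta_N$-equilibria with $N\to\infty$ and
$N\delta_N\to0$, and let $\widehat m^N$ be the empirical inventory law. Every
subsequence has a further subsequence along which, for some cap solution
$(V,m,b)$ on $[t_0,T]$,
\begin{gather*}
 \sup_{t_0\le t\le T}\E\|\widehat m^N(t)-m(t)\|_1\to0,\\
 \max_i\E\int_{t_0}^T\Big(|b_i(t)-b(t)|
 +\sum_k\operatorname{dist}\big(\alpha_i(t,k),Q(b(t),\Delta_k(t))\big)\Big)dt\to0.
\end{gather*}
\item[(b)] Suppose \eqref{eq:open} holds. There is $\chi_0>0$, independent of $M$
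and $m^0$, such that one can take $t_0=0$ whenever $\chi\le\chi_0\zeta$. All the
limits are then cap equilibria.
\end{enumerate}
\end{theorem}

Suppose $m^0$ is obtained by conditioning to $\mathcal X$ a fixed law with full
support on the integers $k\le K$. Then $\chi\to0$ as $M\to\infty$, while $\zeta$
stays bounded below. The condition on $\chi$ therefore holds for all large $M$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let the standing assumptions hold. If all firms use the policy of a midpoint
equilibrium, the Nash error is at most $C/N$. Suppose in addition that
\begin{equation}\label{eq:bind}
 1<\Psi(-M)-\Psi(-M+1)\le P.
\end{equation}
Then this error is at least $c/N$ for some $c>0$ and all large $N$. Moreover, the
intercept of a midpoint or choke-price equilibrium is not the limit in
$L^1(dt\otimes\PP)$ of $b_0$ along any sequence of $o(1/N)$-equilibria.
\end{theorem}

\begin{proposition}\label{prop:unique}
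If $2\epsilon PT<1$, there is at most one cap equilibrium. If the conditions of
Theorem~\ref{thm:main}(b) also hold, the whole sequence converges.
\end{proposition}

The proofs are in the appendices. The argument for Theorem~\ref{thm:main} has to
break a circle. Pushing a sale onto a rival is profitable if the rival then
raises its quote, but in the zero-demand region this is what we are trying to
prove. Near departure we use the fluctuations of $b_i$, which have size
$N^{-1/2}$. They separate the states into those that quote no more than the choke
price and those that hardly respond to a shift of size $1/N$. An induction
downward in inventory then gives the rule on a terminal interval, and a second
induction carries it backward in time.

\section{Implications for Fares}

The benchmark of \citet{chen} has $K=100$, $r=0.04$, $\gamma=0.005$, $R=0.3$,
$\epsilon=0.4$, and $P=12$. The two sides of \eqref{eq:open} are then about
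$0.52$ and $0.71$. With $M=20$, the largest marginal penalty is $2$ in their
linear case and $3.9$ in their quadratic case, so \eqref{eq:bind} holds. Their
initial laws do not have full support. Theorems~\ref{thm:main}(a) and
\ref{thm:sharp} apply to every perturbation that does, however small.

The two rules can be compared explicitly at departure. Let $\Psi(k)=\psi|k|$ for
$k<0$, with $1<\psi\le P$. Let $x$ be the terminal mass on $k\ge1$ and $z$ the
terminal mass on $-M<k\le0$. The marginal values on these sets are $0$ and
$\psi$. Solving \eqref{eq:cons} gives
\[
 b^{\rm mid}(T)=\frac{2+\epsilon z\psi}{2+\epsilon(x+z)},\qquad
 b^{\rm cap}(T)=\min\Big\{\psi,\frac{1+\epsilon zP}{1+\epsilon x/2+\epsilon z}\Big\}.
\]
A firm with seats left charges $b(T)/2$. Take $\epsilon=0.4$, $\psi=2$, and
$P=12$. Under the midpoint rule this fare is at most $7/12$, whatever the
distribution. In a cap solution it equals $1$ whenever $z\ge7/22$. Thus a cap can
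affect transaction prices in the large-market limit even when it is slack for the
midpoint rule.

\section{Conclusion}

With own-inventory policies and under our standing assumptions, the quotes of
firms that have stopped selling are determined by the finite market. Equilibria
with error $o(1/N)$ push them to the cap near departure, and at all times under
the conditions of Theorem~\ref{thm:main}(b). A modeler who wants such quotes to
be irrelevant should build this into demand, as in \citet{szz}.

We have not treated firms that observe their rivals' inventories or prices. Nor
have we shown that every cap equilibrium is a limit when there are several. The
constant $\chi_0$ given by the proof is very small, and the selection at early
times remains open when many firms reach $-M$.

\appendix

\section{The Single-Firm Problem}

Constants $c,C>0$ depend only on the model data and may change from line to line.
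The constants $c_0,c_1,C_0,h_1$ are, in addition, independent of $M$ and $m^0$.

\begin{lemma}\label{lem:single}
The following hold uniformly over measurable paths $b:[0,T]\to[b_-,b_+]$.
\begin{enumerate}
\item[(i)] $0\le\Delta_k\le C$, and $\Delta_{k-1}(t)-\Delta_k(t)\ge g(t)$ for a
continuous function $g$ that is positive on $[0,T)$.
\item[(ii)] There are $h_1\in(0,T/2]$ and $c_1>0$ such that on $[T-h_1,T]$ we have
$\lambda_k^*\ge c_1$ for $k\ge1$ and $\lambda_1^*-\lambda_0^*\ge c_1$. Under
\eqref{eq:open}, also $\lambda_K^*\ge c_1$ on $[0,T]$ and
$\lambda_K^*-\lambda_{K-1}^*\ge c_1$ on $[0,T-h_1/2]$.
\item[(iii)] For the optimal chain $Y$, the function
$w(t)=\inf_{b,k}\E[\int_t^T\lambda^*_{Y_u}(u)\,du\mid Y_t=k]$ is nonincreasing
and is positive for $t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H_k=H(b-\Delta_k)$ and $H_{-M}=0$. Differencing \eqref{eq:hjb} gives
\begin{equation}\label{eq:delta}
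 -\dot\Delta_k+(r+\gamma)\Delta_k
 =H_k-H_{k-1}+\mu_k(\Delta_{k+1}-\Delta_k)+\gamma R.
\end{equation}
The right side is nondecreasing in $\Delta_{k\pm1}$, so the comparison principle
holds backward in time. It gives $0\le\Delta_k\le C$. In particular, the
constraint $p\ge0$ never binds, which justifies the form of \eqref{eq:hjb}.

Let $\Gamma_k=\Delta_{k-1}-\Delta_k$ for $k\ge-M+2$. Then
$H_k-H_{k-1}=a_k\Gamma_k$ with $0\le a_k\le P/2$, and
\begin{equation}\label{eq:gamma}
 -\dot\Gamma_k=(H_{k-1}-H_{k-2})+\mu_k\Gamma_{k+1}
 -(r+\gamma+\mu_{k-1}+a_k)\Gamma_k.
\end{equation}
The first term is $a_{k-1}\Gamma_{k-1}$, except at $k=-M+2$, where it is
nonnegative. Convexity gives $\Gamma(T)\ge0$, and hence $\Gamma\ge0$. Since
$\Gamma_1(T)=\Psi(-1)$, the function $\Gamma_1$ has a positive lower bound on
$[0,T]$.

By \eqref{eq:delta}, $\Delta_1(t)\le(P^2/4+\gamma_+R)(T-t)$. Choose $h_1$ so that
this is at most $b_-/2$ on $[T-h_1,T]$. On that interval $\lambda_k^*\ge b_-/4$
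for $k\ge1$, and
\[
 H_k-H_{k-1}\ge\tfrac18b_-\min\{\Gamma_k,b_-/4\},\qquad k\ge1.
\]
Apply variation of constants to \eqref{eq:gamma}. Its first term carries
positivity from $\Gamma_1$ to $\Gamma_2,\dots,\Gamma_K$ in turn, and its second
term carries it to $\Gamma_0,\Gamma_{-1},\dots$. The resulting lower bounds are
continuous and positive on $[0,T)$. For $k\ge1$ they do not involve $M$. This
proves (i). Since
$\lambda_k^*-\lambda_{k-1}^*=\min\{\lambda_k^*,\Gamma_k/2\}$, it also proves the
first part of (ii).

Let $\nu=b_+/(b_++2r+2\gamma_-)$ and
$\bar\Delta_k=\gamma_+R/(r+\gamma_+)+b_+\nu^k$. Then $H(b-\bar\Delta_0)=0$, and
\[
 H(b-\bar\Delta_k)-H(b-\bar\Delta_{k-1})
 \le\tfrac12b_+^2\nu^{k-1}(1-\nu)=(r+\gamma_-)b_+\nu^k.
\]
As $H_0\ge0$, the vector $(\bar\Delta_k)_{k\ge1}$ is a supersolution of
\eqref{eq:delta} for $k\ge1$. So $\Delta_K\le\bar\Delta_K<b_-$ under
\eqref{eq:open}, which gives the rest of (ii).

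In (iii), monotonicity follows from the Markov property. With probability bounded
below, the chain is in a state $k\ge1$ by time $(t+T)/2$, using only
cancellations, and then stays there. Positivity follows from (ii).
\end{proof}

\begin{lemma}\label{lem:static}
If $b$ solves \eqref{eq:cons} with $p_k\in Q(b,\Delta_k)$, and $b'$ does so for
$(m',\Delta')$, then
\[
 |b'-b|\le\max\{\|\Delta'-\Delta\|_\infty,\ \epsilon P\|m'-m\|_1\}.
\]
\end{lemma}

\begin{proof}
Suppose $b'-b>\|\Delta'-\Delta\|_\infty$. We claim that $b'-p_k'\ge b-p_k$ for
all $k$. If $b<\Delta_k$, then $b-p_k=b-P\le b'-p_k'$. Otherwise
$b-p_k\le(b-\Delta_k)/2<(b'-\Delta_k')/2=b'-p_k'$. Subtracting the two
consistency equations now gives
$b'-b\le\epsilon\sum_k(m_k-m_k')(b-p_k)\le\epsilon P\|m'-m\|_1$.
\end{proof}

\section{Estimates for the Finite Market}

Fix any profile. Give each firm two independent Poisson random measures of unit
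intensity, on $[0,T]\times[0,P]$ and on $[0,T]\times[0,\gamma_+(K+M)]$. A point
of the first, called a \emph{sale point}, produces a sale if its mark is below
the current sales rate. The second produces cancellations in the same way.
Coupled systems share these measures, the initial states, and the drawn policies.
A firm has \emph{separated} once its two copies have differed. Separation occurs
only at sale points, at a rate equal to the absolute difference of the two sales
rates.

For two configurations, with $\eta_i'=N^{-1}\sum_{j\ne i}A_j'$, formula
\eqref{eq:bi} gives
\begin{equation}\label{eq:diff}
 (1+\epsilon\eta_i')(b_i'-b_i)
 =\frac\epsilon N\sum_{j\ne i}\big[A_j'(p_j'-b_i)-A_j(p_j-b_i)\big].
\end{equation}
Each bracket is at most $P$ in absolute value. A \emph{modified market} is one in
which the quotes and activity indicators of at most two firms are replaced by
arbitrary predictable processes.

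\begin{lemma}\label{lem:conc}
There is a unique measurable $\beta=\beta_N:[0,T]\to[b_-,b_+]$ such that
\begin{equation}\label{eq:beta}
 \beta(t)=1+\frac\epsilon N\sum_{j=1}^N
 \E\big[\one_{\{Y^j_t>-M\}}(\alpha_j(t,Y_t^j)-\beta(t))\big],
\end{equation}
where $Y^j$ uses the policy $\alpha_j$ against the intercept $\beta$. If
$\tilde b_j$ are the intercepts in a modified market, then for all $t$
\[
 \big\|\max_j|\tilde b_j(t)-b_0(t)|\big\|_{L^4}\le C/N,\qquad
 \|b_0(t)-\beta(t)\|_{L^4}\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Chains driven by $\beta$ and $\beta'$ separate by time $t$ with probability at
most $\int_0^t|\beta-\beta'|$. Written as a ratio, as in \eqref{eq:bi},
equation \eqref{eq:beta} is therefore uniquely solvable by Picard iteration.

Couple the modified and original markets, and let $D$ count the separated
unmodified firms. By \eqref{eq:diff}, $\max_j|\tilde b_j-b_0|\le C(1+D)/N$, and
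$D$ has intensity at most $C(1+D)$. Its fourth moment is thus bounded.

Now let $D$ count the firms $j$ for which $X^j$ and $Y^j$ have separated. Let
$\hat b$ be the intercept computed from $Y^1,\dots,Y^N$. These chains are
independent, so \eqref{eq:beta} gives $\E|\hat b-\beta|^4\le CN^{-2}$. The
intensity of $D$ is at most $C(1+D+N|\hat b-\beta|)$. By Young's inequality,
$\frac d{dt}\E(1+D)^4\le C\E(1+D)^4+CN^2$. Hence $\E D^4\le CN^2$, and
$|b_0-\hat b|\le CD/N$ completes the proof.
\end{proof}

From now on $V,\Delta,\lambda^*$ refer to the path $\beta$, unless stated
otherwise. For active $k$ define
\[
 G(t,k,p,b)=(b-p)^+(p-\Delta_k(t))-H(\beta(t)-\Delta_k(t)),
\]
and put $G=0$ at $k=-M$. Dynkin's formula and \eqref{eq:hjb} give
\begin{equation}\label{eq:J}
 J_i(\alpha)=\E V_{X_0^i}(0)
 +\E\int_0^Te^{-rt}G\big(t,X_t^i,\alpha(t,X_t^i),b_i(t)\big)dt.
\end{equation}
The function $G$ is bounded and Lipschitz in $b$. With $\lambda=(\beta-p)^+$, the
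loss $\ell=-G(t,k,p,\beta)$ equals
\[
 \ell(t,k,p)=(\lambda-\lambda_k^*)^2+\lambda(\Delta_k-\beta)^+.
\]
For a policy $\alpha$ set
\[
 L_\alpha(t)=\int_t^T\sum_k\ell(u,k,\alpha(u,k))\,du,\qquad
 e_\alpha(t)=\sum_k\big|(\beta(t)-\alpha(t,k))^+-\lambda_k^*(t)\big|.
\]
By full support, a firm starts at $k$ and has no Poisson points with probability
at least $c$. Hence $\PP(X_t^i=k)\ge c$ under every policy. Compare $\alpha$ with
the policy that switches at time $t$ to one with $\ell=0$. Equation \eqref{eq:J}
and Lemma~\ref{lem:conc} give
\begin{equation}\label{eq:L}
 L_\alpha(t)\le C\big(\sup J_i-J_i(\alpha)\big)+C(T-t)N^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:pd}
Let $\alpha,\alpha'$ be policies of firm $i$, and let $\E'$ refer to the market
in which it uses $\alpha'$. Put $p_t=\alpha(t,X_t^i)$ and
$p_t'=\alpha'(t,X_t^i)$. Then
\[
 J_i(\alpha')-J_i(\alpha)=\E'\int_0^Te^{-rt}A_i\one_{\{p_t'\ne p_t\}}
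 \Big[f_t(p_t')-f_t(p_t)+O\Big(\frac{T-t}N\Big)\Big]dt,
\]
where $f_t(p)=(b_i-p)^+(p-\Delta_{X_t^i}-\xi_t)$. The process $\xi$ is uniformly
bounded, and $\|\xi_t\|_{L^2}\le C(T-t)N^{-1/2}+2L_\alpha(t)$.
\end{lemma}

\begin{proof}
Condition on the rivals' policies, so that the vector of inventories is Markov.
Under $\alpha$, the continuation payoff of firm $i$ at configuration $x$ is
$V_{x_i}(t)+W(t,x)$, where $W$ is the expected discounted integral of $G$ over
$[t,T]$. Let $\nabla_jW$ be the fall in $W$ caused by a sale of firm $j$, taken
to be zero if $j$ is inactive. Apply Dynkin's formula to this continuation payoff
under $\alpha'$. This gives the stated identity with $\xi_t=\nabla_iW(t,X_t)$ and
with remainder $-\sum_{j\ne i}(\lambda_j'-\lambda_j)\nabla_jW$. Here
$\lambda_j,\lambda_j'$ are the rival's sales rates under the two quotes, and they
differ by at most $\epsilon P/N$.

To bound $\nabla_jW$ for $j\ne i$, couple two markets that differ at time $t$
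only in firm $j$. The number of separated firms has bounded mean. So the two
values of $b_i$ differ by $O(1/N)$ in mean, and firm $i$ separates with
probability $O(1/N)$. Hence $|\nabla_jW|\le C(T-t)/N$.

Finally, $|W(t,x)|\le L_\alpha(t)+C\E_{t,x}\int_t^T|b_i-\beta|$. Evaluate this at
$X_t$, and at $X_t$ with one unit removed from firm $i$. In either case the
market that runs under $\alpha'$ until $t$ and continues from there under
$\alpha$ is a modified market. Conditional Jensen and Lemma~\ref{lem:conc} give
the bound on $\xi_t$.
\end{proof}

\section{The Gain from Raising a Quote}\label{app:gain}

Fix $\delta_N$-equilibria with $N\delta_N\to0$; we may assume $\delta_N>0$. A
deterministic policy is \emph{good} for firm $i$ if
$\sup J_i-J_i(\alpha)\le(\delta_N/N)^{1/2}$. This threshold is $o(1/N)$. By
Markov's inequality, $\alpha_i$ is good with probability at least
$1-(N\delta_N)^{1/2}$. For good policies, \eqref{eq:L} gives
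\begin{equation}\label{eq:good}
 L_\alpha(t)\le C(T-t)N^{-1/2}+o(1/N),\qquad \int_0^Te_\alpha\le CN^{-1/4}.
\end{equation}

\paragraph{Convention.}
All $o(1)$ terms are uniform over firms, good policies, and the prescribed paths
introduced below. A function of time is $o(1)$ if its $L^1$ norm tends to zero.

\medskip
Let $S\subset[0,T]$ be a Borel set, possibly depending on $N$. We say that
\emph{the cap rule holds on $S$} if, for good policies,
\[
 \one_S(t)\sum_k(\Delta_k(t)-\beta(t))^+\big(P-\alpha(t,k)\big)=o(1).
\]
For $k\ge-M+2$ let $\omega_k^\alpha(t)=(\alpha(t,k)-\alpha(t,k-1))^+$. This is
the amount by which a sale lowers the quote.

\begin{lemma}\label{lem:mono}
We have $\omega_k^\alpha\le(\alpha(\cdot,k)-\beta)^++e_\alpha$. If the cap rule
holds on $S$, then $\one_S\,\omega_k^\alpha=o(1)$ for good policies.
\end{lemma}

\begin{proof}
The first claim holds because $\min\{\alpha,\beta\}=\beta-(\beta-\alpha)^+$ and
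$\lambda_k^*$ is nondecreasing in $k$. For the second, use $g$ from
Lemma~\ref{lem:single}. If $\Delta_{k-1}\ge\beta+g/2$, then
$g\omega_k^\alpha\le2(\Delta_{k-1}-\beta)(P-\alpha(\cdot,k-1))$. Otherwise
$\lambda_k^*\ge g/4$. In that case $\alpha(\cdot,k)>\beta$ forces
$e_\alpha\ge g/4$, so $g\omega_k^\alpha\le Ce_\alpha$. Thus
$\one_S\,g\,\omega_k^\alpha=o(1)$. This suffices, since $\omega_k^\alpha\le P$
and $g>0$ on $[0,T)$.
\end{proof}

\subsection{The deviation}

Fix $\tau<T$, a set $S\subset[\tau,T]$, and a good policy $\alpha$ of firm $i$.
Let $\kappa=N^{-1/8}$ and
\[
 \mathcal C=\{(t,k):t\ge\tau,\ k>-M,\ \Delta_k(t)\ge\beta(t)+2\kappa\}.
\]
For large $N$ define
\[
 \alpha'(t,k)=\begin{cases}
 P,&(t,k)\in\mathcal C,\ t\in S,\\
 \max\{\alpha(t,k),\beta(t)+\kappa\},&(t,k)\in\mathcal C,\ t\notin S,\\
 \alpha(t,k),&\text{otherwise.}
 \end{cases}
\]
Then $L_{\alpha'}\le L_\alpha$ and $e_{\alpha'}\le e_\alpha$.

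Let $Y$ be the optimal chain driven by the initial state and noise of firm $i$.
It is independent of the rivals' randomness. Consider two \emph{auxiliary
markets} in which firm $i$ has activity $\one_{\{Y_t>-M\}}$ and quotes
$\alpha(t,Y_t)$ and $\alpha'(t,Y_t)$, respectively. Set
\[
 d(t)=\one_{\{Y_t>-M\}}(\alpha'-\alpha)(t,Y_t)\ge0,\qquad
 \rho(u)=\int_\tau^ud(t)\,dt,
\]
and let $y(u)=N\E[b_i'(u)-b_i(u)\mid Y]$, computed in the auxiliary markets.
Outside $S$ we have $d\le\kappa+e_\alpha$, so $\one_{S^c}d=o(1)$.

\begin{lemma}\label{lem:gain}
We have
\begin{equation}\label{eq:gain}
 N\big(J_i(\alpha')-J_i(\alpha)\big)\ge
 \E\int_\tau^Te^{-ru}\lambda^*_{Y_u}(u)\,y(u)\,du-o(1).
\end{equation}
If the right side is at least $c\,\E\int_Sw(t)d(t)\,dt-o(1)$ for all good
policies, then the cap rule holds on $S$.
\end{lemma}

\begin{proof}
Couple the actual markets $X,X'$ in which firm $i$ uses $\alpha,\alpha'$. Write
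$b,b'$ for its intercepts, $p$ for its quote in $X$, and $G,G'$ for the
integrands in \eqref{eq:J}. Let $\sigma$ be its separation time, with
$\sigma=\infty$ if there is none. Let $\Omega_t$ be the event that $b(t)$ and
$b'(t)$ are both within $\kappa/2$ of $\beta(t)$. By Lemma~\ref{lem:conc},
$\PP(\Omega_t^c)\le CN^{-3/2}$, so these complements contribute $o(1/N)$ below.
The two markets agree before $\tau$. Suppose $\tau\le t<\sigma$, $\Omega_t$
holds, and $k=X_t^i$ is active.

\emph{On $\mathcal C$.} Here $G'=0$, $\lambda_k^*=0$, and
$G\le-\kappa(b-p)^+$. The separation rate is $(b-p)^+$. Let $q$ be the expected
integral of this rate over all such times.

\emph{Off $\mathcal C$.} The quotes agree, and the separation rate is at most
$|b'-b|$. Also $G'-G=\vartheta(b'-b)(p-\Delta_k)$ for some $\vartheta\in[0,1]$,
where $\vartheta=1$ if $p\le\beta-\kappa/2$ and $\vartheta=0$ if
$p\ge\beta+\kappa/2$. We claim that
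\[
 |\vartheta(p-\Delta_k)-\lambda_k^*|\le C(\kappa+e_\alpha).
\]
Off $\mathcal C$ we have $\beta-\Delta_k=2\lambda_k^*+O(\kappa)$. If
$p<\beta+\kappa/2$, it follows that
$p-\Delta_k=\lambda_k^*+O(\kappa+e_\alpha)$. If $p>\beta-\kappa/2$, then
$\lambda_k^*\le\kappa+e_\alpha$. These two facts prove the claim in each of the
three ranges of $p$.

\emph{After separation.} The rates above give $\PP(\sigma\le T)\le q+C/N$. We
have $|G|\le\ell+C|b-\beta|$ and
$|b-\beta|\le N^{-1/4}+N^{3/4}|b-\beta|^4$, and likewise for $G'$. By
\eqref{eq:good},
\[
 \E\int_{\sigma\wedge T}^T(|G|+|G'|)\,dt\le CN^{-1/4}(q+1/N).
\]
The part involving $q$ is absorbed by the gain $e^{-rT}\kappa q$ on $\mathcal C$.
Since $\E|b'-b|\le C/N$, we obtain
\[
 J_i(\alpha')-J_i(\alpha)\ge
 \E\int_\tau^{\sigma\wedge T}e^{-ru}\lambda^*_{X_u^i}(b'-b)\,du-o(1/N).
\]

By \eqref{eq:good} and Lemma~\ref{lem:conc}, both copies of firm $i$ agree with
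$Y$ throughout $[0,T]$ with probability $1-o(1)$. On this event the actual and
auxiliary markets coincide. In each pair of markets $N(b'-b)$ is bounded in
$L^2$, so Cauchy--Schwarz gives \eqref{eq:gain}.

The left side of \eqref{eq:gain} is at most $o(1)$ because $\alpha$ is good. As
$\PP(Y_t=k)\ge c$, the last hypothesis gives
$\one_S\,w\sum_k\one_{\mathcal C}(P-\alpha)=o(1)$. The factor $w$ can be dropped,
since it is positive on $[0,T)$ and the sum is bounded. Finally,
$(\Delta_k-\beta)^+\le2\kappa+C\one_{\mathcal C}$ for $t\ge\tau$.
\end{proof}

\subsection{The response of the rivals}

We now condition on $Y$, so that firm $i$ follows prescribed deterministic paths
in the auxiliary markets. Let $Z,Z'$ be the rivals' inventories there. Let
$\mathcal D(u)$ be the set of rivals separated by time $u$, and put
$D=|\mathcal D|$. By \eqref{eq:diff}, each rival separates at rate at most
$\epsilon(d+PD)/N$. Gronwall's inequality gives
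\begin{equation}\label{eq:D}
 \E D(u)\le C_0\rho(u),\qquad \E D(T)^2\le C,\qquad
 \PP(j\in\mathcal D(T)\mid\text{policies})\le C/N.
\end{equation}
Let $\phi_\alpha\ge0$ be a uniformly bounded quantity that is $o(1)$ for good
policies. Each rival's policy is good with probability $1-o(1)$. So \eqref{eq:D}
and Lemma~\ref{lem:conc} imply
\begin{equation}\label{eq:avg}
 \E\sum_{j\in\mathcal D(T)}
 \big(\phi_{\alpha_j}+|b_j-\beta|+|b_j'-\beta|\big)=o(1).
\end{equation}

Let $I^+$ be the sum of $(p_j'-p_j)^+$ over rivals active in both markets. Let
$I^-$ be the sum of $(p_j-p_j')^+$ over the same rivals, plus $P$ for each rival
active in exactly one market. Then $I^-\le PD$, and \eqref{eq:diff} gives
\begin{equation}\label{eq:y}
 y\ge\frac\epsilon{1+\epsilon}\E I^+-\epsilon\E I^-,\qquad
 (b_j-b_j')^+\le\frac\epsilon NI^-\quad(j\ne i).
\end{equation}

\begin{lemma}\label{lem:plus}
If $\tau\ge T-h_1$, or if \eqref{eq:open} holds, then
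$\E I^+(u)\ge c_0\zeta\rho(u)-o(1)$ on $[\tau,T]$.
\end{lemma}

\begin{proof}
In this proof $c$ is independent of $M$ and $m^0$, because only jump rates in
states $0,\dots,K$ are used. Let $k(t)=1$ for $t\ge T-h_1$, and $k(t)=K$
otherwise. By Lemma~\ref{lem:single}, $\lambda^*_{k(t)}(t)\ge c_1$ for
$t\ge\tau$.

Counting rivals that have never moved shows that at least $c\zeta N$ rivals are
in state $k(t)$ with probability $1-o(1)$. Such a rival has $p_j\le b_j$ unless
$e_{\alpha_j}+|b_j-\beta|\ge c_1$, and the expected fraction of exceptions is
$o(1)$. With probability at least $e^{-\epsilon PT}$ there has been no separation
before $t$. In that case $b_j'-b_j\ge\epsilon d(t)/((1+\epsilon)N)$ for every
rival. Hence the following event has density at least $c\zeta d(t)-o(1)$ in $t$:
the first separation occurs at $t$, and it is a sale in $Z'$ by a rival in state
$k(t)$.

On this event, start two optimal chains at time $t$ from $k(t)-1$ and $k(t)$,
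driven by that rival's noise. By \eqref{eq:avg} with $\phi=e$, they agree with
its two copies up to $T$, except on an event of total probability $o(1)$.

For any $u>t$, with conditional probability at least $c$, these chains occupy at
time $u$ a pair $(k-1,k)$ with $k\ge1$ and
$\lambda_k^*(u)-\lambda^*_{k-1}(u)\ge c_1$. If $t\ge T-h_1$ or $u\le T-h_1/2$, it
is enough that neither chain jumps. Otherwise, require $K-1$ sale points with
marks below $c_1$ during $[T-h_1,T-h_1/2]$, and no other jumps. This moves the
pair from $(K-1,K)$ to $(0,1)$. Lemma~\ref{lem:single}(ii) applies in each case.

At such a pair, $(p_j'-p_j)^+\ge c_1-e_{\alpha_j}(u)$. Integrate over $t<u$ and
use \eqref{eq:avg} once more.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

It remains to control $I^-$. We first do so near departure.

\subsection{Fluctuations of the intercept}

\begin{lemma}\label{lem:anti}
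For each $\theta>0$ there is $z>0$ such that, for all $t\in[T-h_1,T]$ outside a
set of measure $o(1)$,
\[
 \sup_x\PP\big(|b_0(t)-x|\le4zN^{-1/2}\big)\le\theta.
\]
\end{lemma}

\begin{proof}
We may take $x\in[0,P]$. By \eqref{eq:bi}, the event confines
$\Sigma=\sum_{j=1}^NA_j(p_j-x)$ to a deterministic interval of length
$Cz\sqrt N$. Fix a small $v\in(0,T/2)$. From time $t-v$ onward, run copies of the
firms against the intercept $\beta$, and let $\widehat\Sigma$ be the resulting
sum at time $t$. Lemma~\ref{lem:conc} gives
$\E|\Sigma-\widehat\Sigma|\le Cv\sqrt N$. Given the policies and the history up
to $t-v$, the summands of $\widehat\Sigma$ are independent and bounded.

By Lemma~\ref{lem:single}(ii), $e_{\alpha_j}(t)\le c_1/2$ implies
$\alpha_j(t,0)-\alpha_j(t,1)\ge c_1/2$. Take $t$ outside a set of measure $o(1)$.
By \eqref{eq:good} and full support, with probability $1-o(1)$ at least $cN$
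firms have this gap and are in state $0$ at time $t-v$. Each is in state $0$ at
time $t$ with conditional probability at least $c$, and in state $1$ with
conditional probability at least $cv$. So the conditional variance of
$\widehat\Sigma$ is at least $cvN$.

By the Berry--Esseen theorem, $\widehat\Sigma$ then falls in an interval of
length $a\sqrt N$ with conditional probability at most
$Cav^{-1/2}+C(vN)^{-1/2}$. Also
$\PP(|\Sigma-\widehat\Sigma|>v^{3/4}\sqrt N)\le Cv^{1/4}$. The probability in the
lemma is therefore at most $C(zv^{-1/2}+v^{1/4})+o(1)$. Choose $v$ and then $z$.
\end{proof}

Fix $\theta\in(0,1/10)$ and the corresponding $z$. Put $s=zN^{-1/2}$ and
$F_t(x)=\PP(b_0(t)>x)$. Call an active state $k$ \emph{live} at $t$ if
$F_t(\Delta_k(t))\ge2\theta$, and \emph{dead} otherwise. Every state above a live
state is live.

\begin{lemma}\label{lem:live}
There is $h_\theta\in(0,h_1]$ such that, for every good policy $\alpha$ and all
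$t\in[T-h_\theta,T]$ outside a set of measure $o(1)$,
\[
 \alpha(t,k)\le\beta(t)+\kappa\quad\text{if $k$ is live},\qquad
 F_t(\alpha(t,k)-s)\le4\theta\quad\text{if $k$ is dead}.
\]
\end{lemma}

\begin{proof}
Consider times $t\ge T-h$ at which Lemma~\ref{lem:anti} applies. Let $B_1$ be the
set of live pairs $(t,k)$ with $\alpha>\beta+\kappa$. Let $B_2$ be the set of
dead pairs with $F_t(\alpha)>3\theta$. By Lemma~\ref{lem:anti}, it suffices to
show that both have measure $o(1)$. Deviate to the quote $\Delta_k+s$ on $B_1$
and to $P$ on $B_2$. This is admissible for large $N$, since $\Delta_k<b_+$ in a
live state. We apply Lemma~\ref{lem:pd} to this deviation.

Fix $(t,k)\in B_1\cup B_2$. Put $p=\Delta_k+s$ on $B_1$ and $p=\alpha(t,k)$ on
$B_2$. In both cases $F_t(p+2s)\ge\theta$. On $B_2$ we have
$F_t(p)-F_t(\Delta_k)>\theta$, so Lemma~\ref{lem:anti} gives $\Delta_k-p\ge s$.
On $B_1$ the old quote attracts demand with probability $O(N^{-3/2})$, and on
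$B_2$ the new quote attracts none. Set $\Lambda=\E'[(b_i-p)^+;X_t^i=k]$. Before
discounting, the contribution of $(t,k)$ in Lemma~\ref{lem:pd} is at least
\begin{equation}\label{eq:local}
 s\Lambda-\|(b_i-p)^+\|_{L^2}\|\xi_t\|_{L^2}-Ch/N-o(1/N).
\end{equation}

Condition on firm $i$ starting at $k$ and having no Poisson points. The result is
a modified market, in which $b_i>p+s$ with probability at least $\theta-o(1)$ by
Lemma~\ref{lem:conc}. Thus $\Lambda\ge c\theta s$. The same lemma gives
$\Lambda\ge c(\beta-p)^+-CN^{-1/2}$. Consequently
\[
 \|(b_i-p)^+\|_{L^2}\le(\beta-p)^++CN^{-1/2}\le C_\theta\Lambda.
\]
By \eqref{eq:good}, $\|\xi_t\|_{L^2}\le ChN^{-1/2}+o(1/N)$. For small $h$,
depending on $\theta$, the expression \eqref{eq:local} is therefore at least
$c_\theta/N$. The total gain is at most $o(1/N)$, so $B_1\cup B_2$ has measure
$o(1)$.
\end{proof}

\subsection{Induction in inventory}

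Let $h\le h_\theta$ and $\tau=T-h$. For $-M+2\le l\le K+1$, let $S_l$ be the set
of $t\in[\tau,T]$ at which $l-1$ is dead. Consider the statement
\[
 (\mathrm M_l)\qquad
 \one_{[\tau,T]}\sum_{k=l}^K\omega_k^\alpha=o(1)\quad\text{for good policies}.
\]
We show that, for suitable $\theta$ and $h$, $(\mathrm M_l)$ implies the cap rule
on $S_l$. Use the deviation of Appendix~\ref{app:gain} with $S=S_l$.

Call a separated rival \emph{regular} at time $u$ if it was the first to
separate, did so from a live state at a time in $S_l$, and has had no Poisson
point since. The first separation is always a sale in $Z'$. A regular rival thus
has $(Z'^j,Z^j)=(k-1,k)$ with $k\ge l$, and both copies are active. Its
contribution to $I^-(u)$ is $\omega_k^{\alpha_j}(u)$. By $(\mathrm M_l)$ and
\eqref{eq:avg}, this is $o(1)$ in expectation.

Every other separated rival contributes at most $P$. We bound their expected
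number in four groups.
\begin{enumerate}
\item Separations after the first have total intensity at most $2\epsilon PD$.
By \eqref{eq:D}, they contribute at most $Ch\rho(u)$.
\item Rivals with a further Poisson point contribute at most
$Ch\E D(u)\le Ch\rho(u)$.
\item A first separation outside $S_l$ has probability at most
$\epsilon\int_{S_l^c}d=o(1)$.
\item A first separation from a dead state has probability at most
\[
 \frac\epsilon N\int_\tau^ud(t)\sum_{j\ne i}\ \sum_{k\text{ dead}}
 \PP\big(b_j(t)+\epsilon P/N>\alpha_j(t,k)\big)\,dt.
\]
Given $\alpha_j$, the auxiliary market is a modified market with two modified
firms. So the conditional probability is at most $F_t(\alpha_j(t,k)-s)+o(1)$. By
Lemma~\ref{lem:live}, the total is at most $C\theta\rho(u)+o(1)$.
\end{enumerate}
Thus $\E I^-(u)\le C(h+\theta)\rho(u)+o(1)$, with $C$ independent of $h$,
$\theta$, and $l$. Choose $\theta$ small and then $h\le h_\theta$ small. Both
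choices depend only on the model data. Equation \eqref{eq:y} and
Lemma~\ref{lem:plus} give $y\ge c\rho-o(1)$. Now average over $Y$. By its Markov
property,
\[
 \E\int_\tau^T\lambda^*_{Y_u}(u)\rho(u)\,du\ge\E\int_\tau^Tw(t)d(t)\,dt.
\]
Lemma~\ref{lem:gain} gives the cap rule on $S_l$.

For $l>-M+2$, this implies $(\mathrm M_{l-1})$. Indeed,
$\omega^\alpha_{l-1}=o(1)$ on $S_l$ by the second part of Lemma~\ref{lem:mono}.
Off $S_l$ the state $l-1$ is live, and the same conclusion follows from
Lemma~\ref{lem:live} and the first part of Lemma~\ref{lem:mono}.

The statement $(\mathrm M_{K+1})$ is vacuous. By induction, the cap rule holds on
$S_{-M+2}$. At the remaining times every active state is live, so
$\Delta_k\le\beta+C_\theta N^{-1/2}$ by Lemma~\ref{lem:conc}, and the rule holds
trivially. Hence it holds on $[T-h,T]$.

\subsection{Induction in time}

For part (b), assume \eqref{eq:open}. Suppose that the cap rule holds on
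$[\tau_1,T]$, where $0<\tau_1\le T-h$. Use the deviation of
Appendix~\ref{app:gain} with $\tau=(\tau_1-h')^+$ and $S=[\tau,\tau_1]$, where
$h'>0$ will be chosen below.

Call a rival \emph{exposed} if its initial inventory minus its total number of
sale points is at most $-M$. Call it \emph{reversed} once it has sold in $Z$ but
not in $Z'$ from a common state. A rival that is neither is active in both
markets. It also satisfies $Z'^j\le Z^j$, because one Poisson point changes
$Z^j-Z'^j$ by at most one. Its contribution to $I^-$ is therefore at most
$\sum_k\omega_k^{\alpha_j}$. By Lemma~\ref{lem:mono} and \eqref{eq:avg}, these
contributions total $o(1)$ in expectation on $[\tau_1,T]$.

Let $\pi_j(t)$ be the probability that $j$ is exposed, given the past and a sale
point of $j$ at $t$. It depends only on the initial state of $j$ and on its
number of earlier sale points. So the $\pi_j(t)$ are independent, with mean
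$\chi$. By compensation and \eqref{eq:D}, the expected number of exposed rivals
in $\mathcal D(u)$ is at most
\[
 \epsilon\int_\tau^u\E\Big[(d+PD)\frac1N\sum_{j\ne i}\pi_j\Big]dt
 \le C_0\chi\rho(u)+O(N^{-1/2}).
\]
By \eqref{eq:y}, reversals have total intensity at most $\epsilon I^-$. Their
expected number before $\tau_1$ is at most $C_0h'\rho(\tau_1)$, since
$I^-\le PD$. For $u\ge\tau_1$ we conclude that
\[
 \E I^-(u)\le C_0(\chi+h')\rho(u)+\epsilon P\int_{\tau_1}^u\E I^-(t)\,dt+o(1).
\]
As $\rho$ is nondecreasing, Gronwall's inequality gives
$\E I^-(u)\le C_0(\chi+h')\rho(u)+o(1)$, with a larger $C_0$.

Set $\chi_0=c_0/(4(1+\epsilon)C_0)$, and suppose that $\chi$ and $h'$ are both at
most $\chi_0\zeta$. Then \eqref{eq:y} and Lemma~\ref{lem:plus} give
$y(u)\ge c\rho(\tau_1)-o(1)$ for $u\ge\tau_1$. For $u<\tau_1$, \eqref{eq:D} gives
$y(u)\ge-C\rho(\tau_1)$. By the Markov property of $Y$ at $\tau_1$, the right
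side of \eqref{eq:gain} is at least
\[
 \big(c\,w(T-h)-Ch'\big)\,\E\rho(\tau_1)-o(1).
\]
The coefficient is positive for a small $h'$ that depends on neither $\tau_1$ nor
$N$. Since $w$ is bounded, Lemma~\ref{lem:gain} gives the cap rule on $S$. After
finitely many steps it holds on $[0,T]$.

\subsection{Passage to the limit}

Take $t_0=T-h$ in part (a) and $t_0=0$ in part (b). Write $V^N,\Delta^N$ for the
quantities associated with $\beta_N$, and $m^N$ for the law of the optimal chain.
The paths $(V^N,m^N)$ are uniformly bounded and Lipschitz. Along a subsequence
they converge uniformly to some $(V,m)$.

By \eqref{eq:good} and Lemma~\ref{lem:conc}, both $X^j$ and $Y^j$ agree with the
optimal chain driven by the same noise with probability $1-o(1)$. These optimal
chains are independent of one another and of the policies. Therefore
$\sup_t\E\|\widehat m^N-m^N\|_1\to0$, and \eqref{eq:beta} becomes
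\[
 \beta_N=1+\epsilon\sum_km_k^N(\bar p_k^N-\beta_N)+o(1),\qquad
 \bar p_k^N(t)=\frac1N\sum_{j=1}^N\E\alpha_j(t,k).
\]
On $[t_0,T]$ we also have, uniformly in $j$,
\begin{equation}\label{eq:final}
 \E\Big[e_{\alpha_j}+\sum_k(\Delta_k^N-\beta_N)^+(P-\alpha_j(\cdot,k))\Big]=o(1).
\end{equation}
Pass to a further subsequence along which the error in the consistency equation
and the average of \eqref{eq:final} over $j$ tend to zero for almost every $t$.
At such a time, every limit point $(b,p)$ of $(\beta_N,\bar p^N)$ satisfies
\eqref{eq:cons}, with $p_k\in Q(b,\Delta_k)$. By Lemma~\ref{lem:static}, $b$ is
unique. Hence $\beta_N$ converges almost everywhere on $[t_0,T]$.

The same lemma shows that the limit $b$ has a Lipschitz version. The graph of $Q$
is closed, so this version satisfies the consistency condition at every time.
Dominated convergence gives \eqref{eq:hjb} and \eqref{eq:kfe}. The convergence of
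intercepts follows from Lemma~\ref{lem:conc}, and that of quotes from
\eqref{eq:final}. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Fix $N$. Restrict policies to be constant on time cells of length $h$ and to take
values in a price grid of mesh $h$. This finite symmetric game has a symmetric
mixed equilibrium \citep{nash}.

Given any policy $\alpha$, define a random grid policy $\alpha^h$ as follows. In
each cell draw an independent uniform time $U$, and use $\alpha(U,\cdot)$,
rounded to the grid, throughout the cell. Fix the rivals' grid policies. The
transition matrix of the inventory vector over one cell is the identity plus the
integrated generator, up to $O(h^2)$. The cancellation part of the generator does
not depend on the policy. Within a cell, the sales part depends on time only
through the deviator's policy. So the expected cell matrix under $\alpha^h$ is
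within $O(h^2)$ of the cell matrix under $\alpha$. The same holds for the
expected reward in the cell.

The draws are independent, so expectations of products over cells factor. Summing
the errors gives $|\E J_i(\alpha^h)-J_i(\alpha)|\le C_Nh$, uniformly in $\alpha$.
The grid equilibrium is thus a $C_Nh$-equilibrium. Take $h$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let all firms use the midpoint policy $\alpha$. Then $\beta_N$ is the equilibrium
intercept and $L_\alpha=0$. In Lemma~\ref{lem:pd}, put
$\hat p=(b_i+\Delta_k+\xi_t)/2$, where $k=X^i_t$. Checking the signs of $b_i-p$
and $b_i-\Delta_k-\xi_t$ shows that $\sup f_t-f_t(p)\le(p-\hat p)^2$ for every
$p$. For $p=(\beta+\Delta_k)/2$ this gives
\[
 \sup f_t-f_t(p)\le\tfrac14\big(|b_i-\beta|+|\xi_t|\big)^2.
\]
If the midpoint quote is truncated at $P$, then $f_t(P)=0$ and
$\Delta_k\ge\beta$. The same bound then follows from
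$\sup f_t\le H(b_i-\Delta_k-\xi_t)$. By Lemmas~\ref{lem:conc} and \ref{lem:pd},
no deviation gains more than $C/N$.

Now assume \eqref{eq:bind}, and let $(V,m,b)$ be a midpoint or choke-price
equilibrium. Its intercept is continuous, since \eqref{eq:cons} determines it as
the zero of a strictly increasing function that depends continuously on
$(m,\Delta)$. The largest terminal marginal value is
$\Delta_{-M+1}(T)\in(1,P]$. If $b(T)$ were at least this large, all quotes would
be at most $b(T)$, and \eqref{eq:cons} would give $b(T)\le1$, a contradiction.
So on an interval before $T$ the state $-M+1$ is closed and quotes less than $P$.
It has positive mass, by full support.

Suppose that $b_0\to b$ along a sequence of $o(1/N)$-equilibria. Then
$\beta_N\to b$ in $L^1$, so $(V^N,m^N)\to(V,m)$. By Theorem~\ref{thm:main}(a),
$(V,m,b)$ is also a cap solution near $T$. Every element of $Q(b,\Delta_k)$ is at
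least the midpoint quote and the choke-price quote, and the inequality is strict
at $k=-M+1$. The two sets of quotes cannot both satisfy \eqref{eq:cons}. This
proves the last assertion.

If the lower bound $c/N$ failed, the midpoint profiles would form a sequence of
$o(1/N)$-equilibria along some subsequence. Their intercepts converge to $b$ by
Lemma~\ref{lem:conc}, which we have just excluded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Take two cap equilibria, and put $\delta=\|b'-b\|_\infty$ and
$\varphi(t)=\delta(1-e^{-P(T-t)})$. By Lemma~\ref{lem:single}(i), the map
$x\mapsto H(x-\Delta_k)-H(x-\Delta_{k-1})$ is nondecreasing with slope at most
$P$ for $x\le P$. The second term is omitted when $k=-M+1$. Since
$-\dot\varphi=P(\delta-\varphi)$, the vector $\Delta+\varphi$ is a supersolution
of \eqref{eq:delta} for the path $b'$. By symmetry,
$\|\Delta'-\Delta\|_\infty\le(1-e^{-PT})\delta$.

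The optimal sales rates then differ by at most $\delta$, so
$\|m'(t)-m(t)\|_1\le2T\delta$. Lemma~\ref{lem:static} gives
$\delta\le\max\{1-e^{-PT},2\epsilon PT\}\,\delta$, and hence $\delta=0$.
\end{proof}

\end{document}
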